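\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pv}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Rates of Finite Randomization for\\ Time-Inconsistent Markov Decision Processes}
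\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely a time-inconsistent agent can approach a stationary equilibrium when all her action probabilities are multiples of $1/N$. We fix any summable, nonincreasing, non-exponential discount function $\delta$ and take the worst case over Markov decision processes with a given number $d\ge 9$ of states, a compact action space, and rewards in $[0,1]$. Let $m(T)=\sum_t\delta(t)\min\{t,T\}$. Up to constants depending on $\delta$ and $d$, the smallest achievable gain from a one-period deviation is $1/T_N$, where $T_N\,m(T_N)=N$. If the agent may deviate after seeing the outcome of her lottery, it is $m(N)/N$. For hyperbolic discounting with exponent $\alpha\in(1,2)$, these rates are $N^{-1/(3-\alpha)}$ and $N^{-(\alpha-1)}$. The first rate is $o(N^{-1/2})$ for every $\delta$, which cannot be improved, while the second can be arbitrarily slow. The lower bounds come from explicit examples, depending on $N$, with two actions and at most nine states. The same rates hold in continuous time under a fixed bound on the jump rates.
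\end{abstract}

\textbf{Keywords:} time inconsistency, hyperbolic discounting, Markov decision processes, relaxed equilibria, finite randomization, lower bounds

\section{Introduction}
An agent who controls a finite-state Markov decision process (MDP) under exponential discounting has no use for a coin, because some deterministic stationary policy is optimal at all times. Under other discount functions, her successive selves disagree. Following Strotz \cite{Strotz}, one then looks for a policy from which no self wishes to deviate.

A deterministic stationary policy with this property, called a {\it standard equilibrium}, need not exist. Examples for particular discount functions are in Huang and Zhou \cite[Remark 10]{HZ} and in Bayraktar, Huang, Wang, and Zhou \cite[Example 4.1]{BHWZ}. Randomization restores existence. Under quasi-hyperbolic discounting, Ja\'skiewicz and Nowak \cite{JN} obtain an equilibrium that mixes at most two actions in each state. The main result of \cite{BHWZ} is that a randomized, or {\it relaxed}, equilibrium exists on a finite state space for general summable discounting, in discrete and continuous time. Cao and Wang \cite{CW} extend the discrete-time result to countably many states.

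These theorems allow lotteries with arbitrary real weights. They leave open how far one can go back toward deterministic policies. Suppose that the agent has only a fair $N$-sided die, to be rolled once per period. The case $N=1$ is that of deterministic policies, and $N=2^n$ corresponds to $n$ coin flips. How small can she make the incentive to deviate? In a normal-form game of fixed size, rounding a Nash equilibrium gives $O(1/N)$. In an MDP, the same rounding error is repeated at every visit to a state, and a slowly decaying discount function lets it accumulate.

In this paper, we answer the question up to constant factors for {\it every} summable, nonincreasing, non-exponential discount function $\delta$. We distinguish the {\it ex ante regret}, the gain from deviating before the die is rolled, from the {\it ex post regret}, the gain from disobeying the die. We take the worst case over MDPs with a fixed number $d\ge9$ of states and rewards in $[0,1]$. Both answers are determined by the truncated first moment $m(T)=\sum_t\delta(t)\min\{t,T\}$. The optimal ex ante regret is of order $1/T_N$, where $T_N\,m(T_N)=N$, and the optimal ex post regret is of order $m(N)/N$; see Theorem~\ref{thm:main}. The constants depend only on $\delta$ and $d$. For the hyperbolic functions $\delta(t)=(1+\beta t)^{-\alpha}$ of Loewenstein and Prelec \cite{LP}, the rates are as follows.
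\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
 & $1<\alpha<2$ & $\alpha=2$ & $\alpha>2$\\ \hline
ex ante & $N^{-1/(3-\alpha)}$ & $N^{-1}\ln N$ & $N^{-1}$\\
ex post & $N^{-(\alpha-1)}$ & $N^{-1}\ln N$ & $N^{-1}$
\end{tabular}
\end{center}
For $1<\alpha<2$, guaranteeing ex ante regret at most $\eps$ thus takes $(3-\alpha)\log_2(1/\eps)+O(1)$ coin flips per period. Corollary~\ref{coro:rates} also shows that the ex ante rate is always $o(N^{-1/2})$, that nothing better holds for all $\delta$, and that the ex post rate can be arbitrarily slow.

To attain the ex ante rate, we perturb the equilibrium problem before rounding. Each self is forced to tremble with probability $1/T$, as in Selten \cite{Selten}, over at most $d+1$ actions that form a barycentric spanner in the sense of Awerbuch and Kleinberg \cite{AK}. This costs $O(1/T)$. In return, rounding errors become small in relative terms and stop accumulating after $T$ periods. The insensitivity of finite chains to relative errors is well known for invariant measures and discounted values; see O'Cinneide \cite{OC}, Solan and Vieille \cite{SV}, and Solan \cite{Solan}. We include a proof of the finite-horizon form that we need (Lemma~\ref{lm:sens}).

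The main construction shows that this tradeoff is unavoidable. It has two decision states. At the first, the agent stops or waits, as in the procrastination problems of O'Donoghue and Rabin \cite{OR}. At the second, she compares her stopping rate with a target that her die cannot produce, and her choice there penalizes whichever side of the target she is on. For stopping probabilities near $1/T$, a rounding error changes values by about $m(T)/N$, while the penalty causes a regret of about $1/T$. The two match at $T=T_N$; see Example~\ref{ex:ante}.

Quantitative work on time-inconsistent MDPs has treated other sources of error. Cao and Wang \cite{CW} bound the regret of entropy-regularized policy iterates under sufficiently strong discounting. Dong, Wang, and Zhou \cite{DWZ} bound the regret caused by time discretization. We know of no earlier rates for finite randomization in this setting. In game theory, strategies with weights in $\frac1N\mathbb Z$ were studied by Alth\"ofer \cite{Alt} and by Lipton, Markakis, and Mehta \cite{LMM}. There, errors of order $N^{-1/2}$, up to logarithms, come from sampling a large action set. Hansen, Kouck\'y, and Miltersen \cite{HKM} show that concurrent reachability games can require very small probabilities as the number of states grows. In our lower bounds, the size of the model stays fixed and the rate is set by the discount function.

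Section~\ref{sec:disc} treats discrete time, with upper bounds in Section~\ref{subsec:upper}, lower bounds in Section~\ref{subsec:lower}, and the resulting rates in Section~\ref{subsec:rates}. Section~\ref{sec:cts} carries the rates over to continuous time. Section~\ref{sec:discussion} discusses their scope. The longer proofs are in the appendix.

\section{Finite Randomization in Discrete Time}\label{sec:disc}
Let $\Sc=\{1,\dots,d\}$ and $\N_0=\N\cup\{0\}$. An MDP consists of a compact metric action space $U$, rewards $g(i,u)\in[0,1]$, and transition rows $p^u_i=(p^u_{ij})_{j\in\Sc}$, both continuous in $u$. We write $\Mc_d$ for the class of all such MDPs. Throughout this section we impose the following.

\begin{Assumption}\label{ass:delta}
The function $\delta:\N_0\to[0,1]$ is nonincreasing, $\delta(0)=1$, and $H:=\sum_{t\ge0}\delta(t)<\infty$. It is not exponential, i.e., $\delta(t+1)\neq\delta(1)\delta(t)$ for some $t$.
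\end{Assumption}

In particular, $\delta(1)>0$. For $T>0$, set
\begin{equation}\label{eq:m}
m(T):=\sum_{t\ge1}\delta(t)\min\{t,T\},\qquad m(\infty):=\sum_{t\ge1}t\,\delta(t)\in(0,\infty].
\end{equation}
The function $m$ is continuous and nondecreasing, $m(1)\ge\delta(1)$, and $m(T)/T$ is nonincreasing with limit $0$. For $N\in\N$, let $T_N$ be the unique solution of
\begin{equation}\label{eq:TN}
T_N\,m(T_N)=N.
\end{equation}

A {\it relaxed feedback control} $\pi$ assigns a probability measure $\pi(i)$ on $U$ to each state, and $\Pi$ is the set of these controls. Let $x^\pi_t(i)$ be the expected reward at time $t$ under $\pi$, starting from $i$. Define
\[
V^\pi(i):=\sum_{t\ge0}\delta(t+1)x^\pi_t(i),\qquad Q^\pi(i,u):=g(i,u)+p^u_i\cdot V^\pi\in[0,H].
\]
Thus $Q^\pi(i,u)$ is the payoff of a self who plays $u$ at $i$ while all later selves follow $\pi$.

\begin{Definition}\label{def:regret}
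Let $\Gamma^\pi(i,u):=\max_{u'\in U}Q^\pi(i,u')-Q^\pi(i,u)$. The ex ante regret and the ex post regret of $\pi\in\Pi$ are, respectively,
\[
R(\pi):=\max_{i\in\Sc}\int_U\Gamma^\pi(i,u)\,\pi(i)(du),\qquad \bar R(\pi):=\max_{i\in\Sc}\ \max_{u\in\supp\pi(i)}\Gamma^\pi(i,u).
\]
\end{Definition}

We have $R\le\bar R$, and each vanishes exactly at the relaxed equilibria of \cite{BHWZ}. The first is the largest violation of the inequality that defines a relaxed equilibrium. The second is the largest violation of the support condition in \cite[Proposition 2.2]{BHWZ}.

Let $\Pi_N$ consist of those $\pi\in\Pi$ for which every $\pi(i)$ is an average of $N$ point masses, with repetitions allowed. We study
\begin{equation}\label{eq:eps}
\eps_N(\delta,d):=\sup_{\Mc_d}\ \inf_{\pi\in\Pi_N}R(\pi),\qquad \bar\eps_N(\delta,d):=\sup_{\Mc_d}\ \inf_{\pi\in\Pi_N}\bar R(\pi).
\end{equation}

\subsection{Upper Bounds on the Regret}\label{subsec:upper}
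Fix an MDP in $\Mc_d$. Write $v_i(u):=(g(i,u),p^u_i)\in\R^{d+1}$ and $v_i^\pi:=\int_U v_i(u)\,\pi(i)(du)$. We compare $\pi,\hat\pi\in\Pi$ through the conditions
\begin{align}
|L(v_i^{\hat\pi})-L(v_i^\pi)|&\le\xi\max_{u\in U}|L(v_i(u))|,\label{eq:abs}\\
|L(v_i^{\hat\pi})-L(v_i^\pi)|&\le\kappa\int_U|L(v_i(u))|\,\pi(i)(du),\label{eq:rel}
\end{align}
each required for all $i\in\Sc$ and all linear $L:\R^{d+1}\to\R$. The first bounds an absolute error and the second a relative error.

\begin{Lemma}\label{lm:round}
For any $\pi\in\Pi$ and $N\in\N$, there is $\hat\pi\in\Pi_N$ such that $\supp\hat\pi(i)\subseteq\supp\pi(i)$ for all $i$ and \eqref{eq:abs} holds with $\xi=(d+1)/N$.
\end{Lemma}

\begin{proof}
The compact set $v_i(\supp\pi(i))$ lies in an affine space of dimension $d$. By Carath\'eodory's theorem, $v_i^\pi$ is a convex combination of at most $d+1$ of its points. Round each weight up or down to a multiple of $1/N$, keeping the sum equal to one.
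\end{proof}

Let $W^\pi_n:=\sum_{t<n}x^\pi_t\in[0,n]^d$. The next estimate is proved in Appendix~\ref{app:sens}.

\begin{Lemma}\label{lm:sens}
Let $n\in\N$. If \eqref{eq:abs} holds, then $|W^\pi_n-W^{\hat\pi}_n|_\infty\le\xi n^2$. If \eqref{eq:rel} holds, then $|W^\pi_n-W^{\hat\pi}_n|_\infty\le20\,d\kappa n$.
\end{Lemma}

Summation by parts gives $V^\pi=\sum_{n\ge1}(\delta(n)-\delta(n+1))W^\pi_n$. Since $n\min\{n,T\}\le2\sum_{t=1}^n\min\{t,T\}$, it follows that for any $C,T>0$,
\begin{equation}\label{eq:WtoV}
|W^\pi_n-W^{\hat\pi}_n|_\infty\le Cn\min\{n,T\}\ \ \forall n\in\N\quad\Longrightarrow\quad|V^\pi-V^{\hat\pi}|_\infty\le2C\,m(T).
\end{equation}

Trembling allows us to turn \eqref{eq:abs} into \eqref{eq:rel}.

\begin{Lemma}\label{lm:tremble}
A relaxed equilibrium exists. Moreover, for any $T\ge1$, there is $\pi\in\Pi$ such that $R(\pi)\le H/T$ and, for all $i\in\Sc$ and linear $L$,
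\begin{equation}\label{eq:span}
\max_{u\in U}|L(v_i(u))|\le(d+1)T\int_U|L(v_i(u))|\,\pi(i)(du).
\end{equation}
\end{Lemma}

\begin{proof}
Fix $i$, and let $k\le d+1$ be the dimension of the span of $v_i(U)$. Choose $u_1,\dots,u_k$ to maximize $|\det(v_i(u_1),\dots,v_i(u_k))|$, computed in a basis of this span. By Cramer's rule, every $v_i(u)$ is a linear combination of the $v_i(u_j)$ with coefficients in $[-1,1]$. Hence $\max_u|L(v_i(u))|\le\sum_j|L(v_i(u_j))|$. Let $\nu(i)$ be uniform on $\{u_1,\dots,u_k\}$.

Given $\eta\in[0,1]$, map $\pi'\in\Pi$ to the set of controls that are supported, at each $i$, on the maximizers of $Q^{(1-\eta)\pi'+\eta\nu}(i,\cdot)$. In the weak topology, $\Pi$ is compact and convex, and $\pi\mapsto V^\pi$ is continuous because $H<\infty$. The map thus has nonempty convex values and a closed graph. By Glicksberg's theorem \cite{Gl}, it has a fixed point $\pi'$. Set $\pi:=(1-\eta)\pi'+\eta\nu$, so that $R(\pi)\le\eta H$. The choice $\eta=0$ recovers the existence result of \cite{BHWZ} in the present setting. For $\eta=1/T$, each $u_j$ has probability at least $1/((d+1)T)$, which gives \eqref{eq:span}.
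\end{proof}

\begin{Theorem}\label{thm:upper}
Let Assumption~\ref{ass:delta} hold. For all $d,N\in\N$ and $T\ge1$,
\[
\bar\eps_N(\delta,d)\le4(d+1)\frac{m(N)}N,\qquad
\eps_N(\delta,d)\le\frac HT+\frac{(d+1)H}N+80(d+1)^3\frac{m(T)}N.
\]
\end{Theorem}

\begin{proof}
Set $\xi:=(d+1)/N$. First apply Lemma~\ref{lm:round} to a relaxed equilibrium $\pi$. By Lemma~\ref{lm:sens},
\[
|W^\pi_n-W^{\hat\pi}_n|_\infty\le\min\{\xi n^2,n\}\le\xi n\min\{n,N\}.
\]
Every action used by $\hat\pi$ maximizes $Q^\pi$. Hence $\bar R(\hat\pi)\le2|V^\pi-V^{\hat\pi}|_\infty\le4\xi\,m(N)$ by \eqref{eq:WtoV}.

Next apply Lemma~\ref{lm:round} to the trembling control $\pi$ of Lemma~\ref{lm:tremble}. By \eqref{eq:span}, condition \eqref{eq:rel} holds with $\kappa=(d+1)^2T/N$. The two parts of Lemma~\ref{lm:sens} together give
\[
|W^\pi_n-W^{\hat\pi}_n|_\infty\le\frac{20(d+1)^3}N\,n\min\{n,T\}.
\]
As $Q^\pi(i,u)\in[0,H]$ is linear in $v_i(u)$, \eqref{eq:abs} yields $R(\hat\pi)\le R(\pi)+\xi H+2|V^\pi-V^{\hat\pi}|_\infty$. We conclude by \eqref{eq:WtoV}.
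\end{proof}

\subsection{Lower Bounds on the Regret}\label{subsec:lower}
We describe the examples through expected rewards. A {\it stream} is a bounded sequence $x=(x_t)_{t\ge0}$, identified with the power series $\sum_tx_tz^t$. Multiplication by $z$ delays a stream by one period. Define its present value and a seminorm by
\[
\pv{x}:=\sum_{t\ge0}\delta(t)x_t,\qquad\|x\|:=\sup_{n\ge0}|\pv{z^nx}|.
\]
Then $\|x\|\le H\sup_t|x_t|$, and $\|x\|=\pv x$ if $x\ge0$. Also, $\|Gx\|\le\|x\|$ whenever $G$ has nonnegative coefficients with sum at most one. Given $\pi$, the {\it stream of an action} $u$ at $i$ is the sequence of expected rewards from playing $u$ and then following $\pi$. Its present value is $Q^\pi(i,u)$.

Let $e:=(1,0,0,\dots)$, $\one:=(1,1,\dots)$, and $h:=(1,\rho,\rho^2,\dots)$, where $\rho\in(0,1)$ will be chosen in Lemma~\ref{lm:streams}. For $q,\ell\in[0,1/4]$, define
\begin{equation}\label{eq:G}
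G_q:=\frac{qz}{1-(1-q-\ell)z},\qquad\psi(q):=\pv{G_q\one}=\sum_{t\ge1}\delta(t)F_t(q),
\end{equation}
where $F_t(0):=0$ and, for $q>0$,
\begin{equation}\label{eq:F}
F_t(q):=\frac q{q+\ell}\big(1-(1-q-\ell)^t\big).
\end{equation}
We suppress $\ell$ in the notation. Multiplying by $G_q$ means that a stream is released with probability $q$ per period and lost with probability $\ell$ per period. Each $F_t$ is nondecreasing and $F_1(q)=q$, so
\begin{equation}\label{eq:psi}
\psi(q)-\psi(q')\ge\delta(1)(q-q')\quad\text{for }q'\le q.
\end{equation}

The next lemma extracts what we need from the failure of exponential discounting. It is proved in Appendix~\ref{app:streams}.

\begin{Lemma}\label{lm:streams}
Let Assumption~\ref{ass:delta} hold. There exist $\rho\in(0,1)$, $s_0\in(0,1/4]$, $c\in(0,1/2]$, and $K\ge1$, depending only on $\delta$, with the following properties.
\begin{itemize}
\item[(a)] Some linear combination $Z$ of $e$ and $h$ satisfies $\pv Z=0$ and $\pv{zZ}=-1$.
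\item[(b)] For one choice of sign, the stream $y:=\pm\frac18\big(h-\frac{\pv h}H\one\big)$, which has $\pv y=0$, satisfies the following. For all $a\in[0,1/4]$, $\ell\in[0,s_0]$, and $0\le q'\le q\le s_0$, the stream $\Delta:=(G_q-G_{q'})(y+a\one)$ obeys
\[
\pv\Delta\ge c\,\big(\psi(q)-\psi(q')\big)\quad\text{and}\quad\|\Delta\|\le K\pv\Delta.
\]
\end{itemize}
\end{Lemma}

We now fix constants that depend only on $\delta$. Let
\begin{equation}\label{eq:const}
C_Z:=H\sum_{t\ge0}|Z_t|,\qquad s:=\min\Big\{s_0,\frac1{10C_Z}\Big\},\qquad\theta:=\frac1{10K}.
\end{equation}
Choose $\zeta\in(0,c\,\delta(1)s)$ so small that $\zeta Z=c_0e+c_2h$ with $|c_0|+|c_2|\le1/2$.

Both examples have rewards in $[-1,1]$. Replacing $g$ by $(g+1)/2$ brings the rewards into $[0,1]$ and halves all regrets. There are two actions, which coincide at any state where no choice is described. Any transition probability left unassigned goes to an absorbing state $\mathsf O$ with reward $0$. Both examples also contain the following states.
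\begin{itemize}
\item $\mathsf A_\pm$ has reward $\pm1$ and is absorbing. Its stream is $\pm\one$.
\item $\mathsf B_\pm$ has reward $\pm1$ and stays put with probability $\rho$. Its stream is $\pm h$.
\item The idle state $\mathsf I$ has reward $0$, moves to $\mathsf T$ with probability $s$, and stays put with probability $1-s-\ell$.
\item The timer $\mathsf T$ has the actions {\it wait} and {\it stop}. Waiting has the same reward and transition row as $\mathsf I$. Stopping is specified in each example.
\end{itemize}
Let $x=c_0e+c_1\one+c_2h$ with $|c_0|+|c_1|+|c_2|\le1/2$. We say that an action {\it pays} $x$ if it has reward $c_0+c_1+c_2$, moves to $\mathsf A_{\sgn c_1}$ with probability $|c_1|$, and moves to $\mathsf B_{\sgn c_2}$ with probability $\rho|c_2|$. This contributes exactly $x$ to the stream of the action and leaves probability at least $1/2$ for further transitions.

Suppose that a control stops at $\mathsf T$ with probability $p$. Let $Y$ be the stream of stopping and $D$ the stream of waiting, which is also the stream of $\mathsf I$. Then $D=z\big[s(pY+(1-p)D)+(1-s-\ell)D\big]$, that is,
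\begin{equation}\label{eq:D}
D=G_{sp}Y.
\end{equation}

\begin{Example}[Ex post regret]\label{ex:post}
Given $N\in\N$, take $\ell:=0$ and $a:=c\,\psi(s/N)/(2H)\in(0,1/4]$. Let stopping pay $y+a\one$, so that $\pv Y=aH$. Consider any $\pi\in\Pi_N$. If $p=0$, then $\pv D=0$, and the agent waits although stopping is better by $aH$. If $p\ge1/N$, then \eqref{eq:D} and Lemma~\ref{lm:streams}(b) with $q'=0$ give $\pv D\ge c\,\psi(s/N)=2aH$. The agent then stops with positive probability although waiting is better by at least $aH$. Since $1-(1-s/N)^t\ge\frac12\min\{1,st/N\}$, in both cases
\begin{equation}\label{eq:post}
\bar R(\pi)\ge\frac c2\,\psi(s/N)\ge\frac{cs}4\cdot\frac{m(N)}N.
\end{equation}
\end{Example}

This example is too weak for the ex ante regret, because the choice $p=1/N$ uses the inferior action very rarely. We therefore add a second decision state that amplifies small errors in $p$.

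\begin{Example}[Ex ante regret]\label{ex:ante}
For large $N$, define
\begin{equation}\label{eq:target}
p^*:=\frac{\lfloor N/T_N\rfloor+1/2}N,\qquad q^*:=sp^*,\qquad\ell:=q^*,\qquad a:=\frac{\pv{G_{q^*}y}}{H-\psi(q^*)}.
\end{equation}
As $N\to\infty$, we have $p^*\to0$ and $\psi(q^*)\le\sum_t\delta(t)\min\{1,q^*t\}\to0$. Moreover, $H-\psi(q^*)\ge1$, and $0\le\pv{G_{q^*}y}\le\psi(q^*)$ by Lemma~\ref{lm:streams}(b) and $|y_t|\le1$. Hence there is $N_0$, depending only on $\delta$, such that $p^*\le1/4$ and $a\in[0,1/4]$ for $N\ge N_0$. For such $N$, set
\[
Y^*:=y+a\one,\qquad D^*:=G_{q^*}Y^*.
\]
The choice of $a$ makes $\pv{D^*}=\pv{Y^*}$. We complete the MDP as follows.
\begin{itemize}
\item Stopping at $\mathsf T$ pays $Y^*$ and, in addition, moves to $\mathsf M$ with probability $1/2$.
\item The comparison state $\mathsf C$ has reward $0$ and stays put with probability $1-q^*-\ell$. Writing $-Y^*=c_1\one+c_2h$, it moves to $\mathsf A_{\sgn c_1}$ with probability $q^*|c_1|$ and to $\mathsf B_{\sgn c_2}$ with probability $q^*|c_2|$. Its stream is $-D^*$.
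\item The monitor $\mathsf M$ has the actions {\it low} and {\it high}. Low pays $-\zeta Z$. High pays $\zeta Z$, and we add to its transition row $2\theta$ times the row of $\mathsf I$ and $2\theta$ times the row of $\mathsf C$. This is possible because $4\theta<1/2$. The stream of high is therefore $\zeta Z+2\theta(D-D^*)$.
\end{itemize}
There are nine states in all. Stopping with probability $p^*$ and playing high with probability $1/2$ is a relaxed equilibrium, but $p^*$ lies midway between two multiples of $1/N$. Roughly, stopping too often makes high attractive. Since $\pv{zZ}=-1$, playing high in turn makes stopping unattractive. Stopping too rarely has the opposite effect.
\end{Example}

The analysis of Example~\ref{ex:ante} in Appendix~\ref{app:lower} completes the proof of the lower bounds.

\begin{Theorem}\label{thm:lower}
Let Assumption~\ref{ass:delta} hold. There is $c_\delta>0$ such that, for every $N\in\N$,
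\begin{itemize}
\item[(a)] some two-action MDP in $\Mc_7$ has $\bar R(\pi)\ge c_\delta\,m(N)/N$ for all $\pi\in\Pi_N$;
\item[(b)] some two-action MDP in $\Mc_9$ has $R(\pi)\ge c_\delta/T_N$ for all $\pi\in\Pi_N$.
\end{itemize}
\end{Theorem}

\begin{Remark}
These examples fall within the framework of \cite{BHWZ}. Represent the two actions by the components of $U=[0,1]\cup[2,3]$, with data constant on each component. Then \cite[Assumptions 2.1--2.3]{BHWZ} hold with constants independent of $N$, and the regrets attainable in $\Pi_N$ are unchanged.
\end{Remark}

\subsection{The Optimal Rates}\label{subsec:rates}
We write $a_N\asymp b_N$ if $a_N/b_N$ lies between two positive constants that do not depend on $N$.

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{ass:delta} hold and $d\ge9$. With constants depending only on $\delta$ and $d$,
\[
\eps_N(\delta,d)\asymp\frac1{T_N}\qquad\text{and}\qquad\bar\eps_N(\delta,d)\asymp\frac{m(N)}N.
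\]
\end{Theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} after adding unused absorbing states. The upper bound on $\bar\eps_N$ is in Theorem~\ref{thm:upper}. If $T_N\ge1$, use that theorem with $T=T_N$, noting that $m(T_N)/N=1/T_N$ and $1/N\le1/(\delta(1)T_N)$. If $T_N<1$, then $\eps_N\le H\le H/T_N$.
\end{proof}

\begin{Corollary}\label{coro:rates}
Let Assumption~\ref{ass:delta} hold and $d\ge9$.
\begin{itemize}
\item[(a)] Each of $\eps_N$ and $\bar\eps_N$ is $O(1/N)$ if and only if $\sum_tt\,\delta(t)<\infty$. Neither is ever $o(1/N)$.
\item[(b)] If $\delta(t)\asymp t^{-\alpha}$ for $t\ge1$, with $1<\alpha<2$, then $\eps_N\asymp N^{-1/(3-\alpha)}$ and $\bar\eps_N\asymp N^{-(\alpha-1)}$. For $\alpha=2$, both are of order $\ln(1+N)/N$.
\item[(c)] As $\eps\downarrow0$, the least $n$ with $\eps_{2^n}\le\eps$ equals $\log_2\big(m(1/\eps)/\eps\big)+O(1)$.
\item[(d)] We always have $\eps_N=o(N^{-1/2})$ and $\bar\eps_N=o(1)$. For any positive sequence $b_N\to0$, there is a mixture of exponentials $\delta$, satisfying Assumption~\ref{ass:delta}, for which $\eps_N\ge b_NN^{-1/2}$ and $\bar\eps_N\ge b_N$ for all large $N$.
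\end{itemize}
\end{Corollary}

\begin{proof}
For (a), both $N/T_N=m(T_N)$ and $m(N)$ tend to $m(\infty)$. For (b), we have $m(T)\asymp T^{2-\alpha}$, respectively $m(T)\asymp\ln(1+T)$, on $[1,\infty)$. For (c), there is $C\ge1$ such that $T_N\ge C/\eps$ implies $\eps_N\le\eps$, which in turn implies $T_N\ge1/(C\eps)$. Multiplying $T$ by $C$ changes $T\,m(T)$ by a factor of at most $C^2$.

For (d), the first assertion follows from $m(T)/T\to0$ and the identity $N/T_N^2=m(T_N)/T_N$. Since $T_N\le N/\delta(1)$, this identity also gives $N/T_N^2\ge\delta(1)m(N)/N$. It thus suffices to find $\delta$ with $m(N)/(Nb_N)\to\infty$. Choose $N_1<N_2<\cdots$ such that $b_N\le4^{-j}$ for $N\ge N_j$, and choose $\rho_j\in(0,1)$ with $\rho_j^{N_{j+1}}\ge1/2$. Let $\delta(t):=\gamma\sum_{j\ge1}2^{-j}(1-\rho_j)\rho_j^t$, with $\gamma$ determined by $\delta(0)=1$. This function is summable, and it is not exponential because $\rho_j\to1$. For $N_j\le N\le N_{j+1}$,
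\[
\frac{m(N)}N\ge\sum_{t\ge N}\delta(t)\ge\gamma\,2^{-j-1}\ge\gamma\,2^{j-1}b_N.\qedhere
\]
\end{proof}

\section{Finite Randomization in Continuous Time}\label{sec:cts}
We now replace the transition rows by generator rows $q^u_i$, continuous in $u$, with $-q^u_{ii}\le\Lambda$ for a fixed $\Lambda>0$. As in \cite[Section 3]{BHWZ}, a relaxed control averages both rates and rewards. Thus $\pi\in\Pi_N$ divides the agent's time at each state equally among $N$ actions, with repetitions allowed.

\begin{Assumption}\label{ass:cts}
The function $\tilde\delta:[0,\infty)\to[0,1]$ is continuous, nonincreasing, and integrable, with $\tilde\delta(0)=1$. It is not of the form $e^{-\beta t}$.
\end{Assumption}

Let $\tilde x^\pi_t(i)$ be the expected reward rate at time $t$, and set
\[
\tilde J^\pi(i):=\int_0^\infty\tilde\delta(t)\,\tilde x^\pi_t(i)\,dt,\qquad\tilde Q^\pi(i,u):=g(i,u)+q^u_i\cdot\tilde J^\pi.
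\]
By \cite[Lemma 3.1]{BHWZ}, the first-order gain per unit time from a brief deviation to $\pi'$ is $\int_U\tilde Q^\pi(i,u)\,(\pi'(i)-\pi(i))(du)$. We therefore define regrets by Definition~\ref{def:regret}, with $\tilde Q^\pi$ in place of $Q^\pi$. Let $\eps^\Lambda_N(\tilde\delta,d)$ and $\bar\eps^\Lambda_N(\tilde\delta,d)$ be the analogues of \eqref{eq:eps}.

\begin{Theorem}\label{thm:cts}
Let Assumption~\ref{ass:cts} hold and $d\ge9$. Set $\tilde m(T):=\int_0^\infty\tilde\delta(t)\min\{t,T\}\,dt$, and let $\tilde T_N$ solve $\tilde T_N\,\tilde m(\tilde T_N)=N$. With constants depending only on $\tilde\delta$, $d$, and $\Lambda$,
\[
\eps^\Lambda_N(\tilde\delta,d)\asymp\frac1{\tilde T_N}\qquad\text{and}\qquad\bar\eps^\Lambda_N(\tilde\delta,d)\asymp\frac{\tilde m(N)}N.
\]
\end{Theorem}

\begin{proof}
We use uniformization; see Serfozo \cite{Se} for the time-consistent case. Let $P$ be a Poisson process of rate $\Lambda$ with jump times $\tau_1<\tau_2<\cdots$, and put $\tau_0:=0$. Define $\delta(k):=\E[\tilde\delta(\tau_k)]$. This function is nonincreasing, $\delta(0)=1$, and
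\begin{equation}\label{eq:unif}
\delta(k+1)=\Lambda\int_0^\infty\tilde\delta(t)\,\mathbb P(P_t=k)\,dt.
\end{equation}
In particular, $\delta$ is positive and summable. Suppose that $\delta(k)=\rho^k$ for some $\rho\in(0,1)$. Multiplying \eqref{eq:unif} by $(1-x/\Lambda)^k$ and summing gives $\int_0^\infty\tilde\delta(t)e^{-xt}dt=1/(x+\beta)$ for $0<x<\Lambda$, where $\beta=\Lambda(1-\rho)/\rho$. This forces $\tilde\delta(t)=e^{-\beta t}$, which is excluded. Hence $\delta$ satisfies Assumption~\ref{ass:delta}.

The relation $p^u_{ij}=1_{\{i=j\}}+q^u_{ij}/\Lambda$ is a bijection between the continuous-time models and $\Mc_d$. Under it, $\tilde x^\pi_t=\sum_k\mathbb P(P_t=k)\,x^\pi_k$. By \eqref{eq:unif}, $\Lambda\tilde J^\pi=V^\pi$, and so $\tilde Q^\pi(i,u)=Q^\pi(i,u)-V^\pi(i)$. The two models thus have identical regrets.

It remains to compare $m$ with $\tilde m$. By \eqref{eq:unif},
\[
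m(T)=\Lambda\int_0^\infty\tilde\delta(t)\,\E\big[\min\{P_t+1,T\}\big]\,dt.
\]
Since $\E[(P_t+1)^2]\le2(\Lambda t+1)^2$, the Paley--Zygmund and Jensen inequalities place the expectation between $\frac1{16}\min\{\Lambda t+1,T\}$ and $\min\{\Lambda t+1,T\}$. Hence $m\asymp\tilde m$ on $[1,\infty)$. As both functions are nondecreasing, $T_N\asymp\tilde T_N$. Theorem~\ref{thm:main} now gives the result.
\end{proof}

\section{Discussion: Where Do the Slow Rates Come From?}\label{sec:discussion}
Under exponential discounting, a deterministic optimal policy has zero regret, so both quantities in \eqref{eq:eps} vanish for $N=1$. By Theorem~\ref{thm:main}, any departure from exponential discounting makes them positive for every $N$. Their order then depends only on the tail of $\delta$. The next two remarks describe the role of the MDP.

\begin{Remark}[The examples must depend on $N$]
For a single MDP, $\inf_{\pi\in\Pi_N}\bar R(\pi)=O(1/N)$ for every $\delta$ in Assumption~\ref{ass:delta}. Indeed, Carath\'eodory's theorem gives a finitely supported relaxed equilibrium. If its smallest positive weight is $w_0$, rounding its weights yields \eqref{eq:rel} with $\kappa=1/(Nw_0)$. The claim follows from Lemma~\ref{lm:sens} and \eqref{eq:WtoV} with $T=1$. By Corollary~\ref{coro:rates}(a), the constant can be chosen uniformly over $\Mc_d$, for $d\ge9$, exactly when $\sum_tt\,\delta(t)<\infty$.
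\end{Remark}

\begin{Remark}[Dependence on the number of states]
Suppose that there are $k$ actions. Then Lemma~\ref{lm:round} holds with $\xi=k/N$, and the ex post bound becomes $4k\,m(N)/N$ for every $d$. For the ex ante bound, let each self tremble uniformly over all actions with total probability $1/T$, and then round. At each state, the rounded lottery is within $k/N$ of the original in total variation. Its relative entropy with respect to the original is at most their $\chi^2$-divergence, hence at most $k^2T/N^2$. Coupling and Pinsker's inequality, applied to the first $t$ periods, give
\[
|V^\pi-V^{\hat\pi}|_\infty\le\frac kN\sum_{t\ge1}\delta(t)\min\{t,\sqrt{tT}\}.
\]
If $\delta(t)\asymp t^{-\alpha}$ with $\alpha>3/2$, this is $O(k\,m(T)/N)$. In that range, the rate $1/T_N$ therefore holds uniformly in $d$ for each fixed $k$. We do not know whether the same is true for $1<\alpha\le3/2$.
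\end{Remark}

Finally, our lower bounds concern stationary feedback controls, the class used in \cite{BHWZ}. They do not apply to policies that may depend on calendar time or on the past.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lm:sens}}\label{app:sens}
For $0\le t\le n$, set $w_t:=W^{\hat\pi}_{n-t}$. Then $w_n=0$ and $|w_{t+1}-w_t|_\infty\le1$. For $t<n$ and $i\in\Sc$, define a linear functional on $\R^{d+1}$ by
\[
L_{t,i}(r,p_1,\dots,p_d):=r+\sum_{j\in\Sc}p_j\big(w_{t+1}(j)-w_t(i)\big).
\]
We have $L_{t,i}(v_i^{\hat\pi})=0$. Also $|L_{t,i}(v_i(u))|\le n$, since this is the difference of two numbers in $[0,n]$.

Let $X$ be the chain controlled by $\pi$ and started at $i_0$, with natural filtration $(\Fc_t)$. Put $M_t:=w_t(X_t)$, $\Delta M_t:=M_{t+1}-M_t$, and
\begin{equation}\label{eq:err}
\chi_t:=L_{t,X_t}(v^\pi_{X_t})=x^\pi_0(X_t)+\E[\Delta M_t\mid\Fc_t].
\end{equation}
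Telescoping gives
\begin{equation}\label{eq:tele}
W^\pi_n(i_0)-W^{\hat\pi}_n(i_0)=\E\sum_{t<n}\chi_t.
\end{equation}
Under \eqref{eq:abs}, $|\chi_t|\le\xi n$, which proves the first assertion.

Now assume \eqref{eq:rel}. If $4d\kappa>1$, the trivial bound $n$ suffices, so let $4d\kappa\le1$. Define $S:=\E\sum_{t<n}|\Delta M_t|$. By \eqref{eq:rel}, $|\chi_t|\le\kappa(1+\E[|\Delta M_t|\mid\Fc_t])$. Together with \eqref{eq:err}, this yields
\begin{equation}\label{eq:drift}
\E\sum_{t<n}|\chi_t|\le\kappa(n+S),\qquad\E\sum_{t<n}\big|\E[\Delta M_t\mid\Fc_t]\big|\le n+\kappa(n+S).
\end{equation}

To bound $S$, arrange the $d$ coordinates of $w_t$ in nondecreasing order, and let $c_t^1,\dots,c_t^{d-1}$ be the midpoints of consecutive entries. Sorting does not increase the sup-distance between vectors, so $|c^j_{t+1}-c^j_t|\le1$. Define
\[
\Phi_t(x):=\sum_{j=1}^{d-1}(x-c_t^j)^+,\qquad\Phi_t'(x):=\#\{j:c_t^j<x\}\in[0,d].
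\]
If $x$ and $x'$ are both values of $w_t$, then
\begin{equation}\label{eq:breg}
\Phi_t(x')-\Phi_t(x)-\Phi_t'(x)(x'-x)\ge\tfrac12|x'-x|.
\end{equation}
Indeed, every index $j$ contributes a nonnegative amount to the left-hand side. A gap between consecutive values that lies between $x$ and $x'$ contributes the distance from its midpoint to $x'$, which is at least half its length.

Apply \eqref{eq:breg} with $x=M_t$ and $x'=w_t(X_{t+1})$. Since $|x'-M_{t+1}|\le1$, we have $\Phi_t(x')\le\Phi_{t+1}(M_{t+1})+2d$, and therefore
\[
\tfrac12|\Delta M_t|\le\tfrac12+3d+\Phi_{t+1}(M_{t+1})-\Phi_t(M_t)-\Phi_t'(M_t)\,\Delta M_t.
\]
Sum over $t<n$ and take expectations. Using $\Phi_n(M_n)=0$, $\Phi_0\ge0$, and \eqref{eq:drift}, we get
\[
S\le7dn+2d\big(n+\kappa(n+S)\big).
\]
As $2d\kappa\le1/2$, this implies $n+S\le20dn$. The second assertion follows from \eqref{eq:tele} and \eqref{eq:drift}.\qed

\subsection{Proof of Lemma~\ref{lm:streams}}\label{app:streams}
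We first choose $\rho$. Set $b:=\pv h/H\in(0,1]$ and $B:=\sum_{t\ge1}\pv{z^th}\le H/(1-\rho)$. With the convention $1/\infty=0$,
\[
\delta(1)\pv h-\pv{zh}=\sum_{k\ge0}\rho^k\big(\delta(1)\delta(k)-\delta(k+1)\big),\qquad
\frac B{m(\infty)}-b=\sum_{k\ge0}\rho^k\bigg(\frac{\sum_{t>k}\delta(t)}{m(\infty)}-\frac{\delta(k)}H\bigg).
\]
The first power series is not identically zero, by Assumption~\ref{ass:delta}. Neither is the second. This is clear if $m(\infty)=\infty$. Otherwise, its vanishing would give $\sum_{t>k}\delta(t)=\mu\,\delta(k)$ for all $k$, where $\mu=m(\infty)/H$. Taking differences yields $\delta(k+1)=\frac\mu{1+\mu}\delta(k)$ for all $k$, which is excluded. Both series have bounded coefficients, so their zeros in $(0,1)$ are isolated. Fix $\rho\in(0,1)$ at which neither vanishes. Part (a) then holds with
\[
Z:=\frac{h-\pv h\,e}{\delta(1)\pv h-\pv{zh}}.
\]

For (b), let $\gamma_t(q):=q(1-q-\ell)^{t-1}$, $t\ge1$, be the coefficients of $G_q$. Their derivatives in $q$ are
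\[
\gamma_t'(q)=(1-q-\ell)^{t-1}-q(t-1)(1-q-\ell)^{t-2}.
\]
Both terms lie in $[0,1]$, the second being at most a binomial probability. Thus $|\gamma_t'|\le1$, and $\gamma_t'\to1$ as $(q,\ell)\to(0,0)$. Since $F_t=\sum_{j\le t}\gamma_j$ is nondecreasing, $0\le F_t'\le t$ and $F_t'\to t$. For $q>0$, the series
\[
\psi'(q)=\sum_{t\ge1}\delta(t)F_t'(q)\ge\delta(1),\qquad\varphi'(q)=\sum_{t\ge1}\gamma_t'(q)\pv{z^th}
\]
converge. Integrating term by term shows that they integrate to the increments of $\psi$ and of $\varphi(q):=\pv{G_qh}$.

As $(q,\ell)\to(0,0)$, dominated convergence gives $\varphi'\to B$. Fatou's lemma and $F_t'\le t$ give $\psi'\to m(\infty)$. Hence $\varphi'/\psi'-b$ has a nonzero limit. We can therefore choose the sign in $y$, together with $s_0\in(0,1/4]$ and $c\in(0,1/2]$, so that
\[
\pm\tfrac18\big(\varphi'(q)-b\,\psi'(q)\big)\ge c\,\psi'(q)\quad\text{for all }q\in(0,s_0],\ \ell\in[0,s_0].
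\]
Adding $a\psi'\ge0$ to the left-hand side and integrating over $[q',q]$ gives $\pv\Delta\ge c(\psi(q)-\psi(q'))$.

Finally, $(G_q-G_{q'})\one$ is nonnegative, so its seminorm is $\psi(q)-\psi(q')$. Every coefficient of $(G_q-G_{q'})h$ is at most $(q-q')/(1-\rho)$ in absolute value. By \eqref{eq:psi},
\[
\|\Delta\|\le\Big(1+\frac H{(1-\rho)\delta(1)}\Big)\big(\psi(q)-\psi(q')\big).
\]
Take $K$ to be the first factor on the right divided by $c$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Part (a) is \eqref{eq:post}, after rescaling the rewards. For (b), let $N\ge N_0$, where we enlarge $N_0$ so that also $T_N\ge1$. Consider Example~\ref{ex:ante} and any $\pi\in\Pi_N$. Let $p$ be the probability of stopping at $\mathsf T$ and $r$ the probability of high at $\mathsf M$. Define
\[
q:=sp,\qquad w:=\zeta\big(r-\tfrac12\big),\qquad E:=D-D^*,\qquad\Delta:=(G_q-G_{q^*})Y^*,\qquad\sigma:=\pv\Delta.
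\]
By \eqref{eq:target}, $|p-p^*|\ge1/(2N)$. By Lemma~\ref{lm:streams}(b) and \eqref{eq:psi}, $\sigma$ has the sign of $p-p^*$, and
\begin{equation}\label{eq:sigma}
\|\Delta\|\le K|\sigma|,\qquad|\sigma|\ge c\,|\psi(q)-\psi(q^*)|\ge c\,\delta(1)s\,|p-p^*|.
\end{equation}

{\it Step 1: Payoff differences at the two decision states.} The stream of $\mathsf M$ under $\pi$ is
\[
r(\zeta Z+2\theta E)-(1-r)\zeta Z=2\theta rE+2wZ.
\]
Stopping leads to $\mathsf M$ with probability $1/2$. Together with \eqref{eq:D}, this gives
\begin{equation}\label{eq:loop}
Y=Y^*+\theta r\,zE+w\,zZ,\qquad E=\Delta+G_q\big(\theta r\,zE+w\,zZ\big).
\end{equation}
The coefficients of $G_q$ are at most $q$, so $\|G_qzZ\|\le C_Zq\le p/10$ by \eqref{eq:const}. Using \eqref{eq:sigma} and $\theta=1/(10K)\le1/10$, we obtain
\[
\|E-\Delta\|\le\theta\|E\|+\frac{p|w|}{10},\qquad\theta\|E\|\le\frac{|\sigma|+\|E-\Delta\|}{10}.
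\]
It follows that both $\|E-\Delta\|$ and $\theta\|E\|$ are at most $(|\sigma|+p|w|)/9$.

Let $A_{\mathsf T}$ be the payoff of waiting minus that of stopping, and $A_{\mathsf M}$ the payoff of high minus that of low. Recall that $\pv{D^*}=\pv{Y^*}$, $\pv Z=0$, and $\pv{zZ}=-1$. By \eqref{eq:loop},
\[
A_{\mathsf T}=\pv D-\pv Y=\pv E-\theta r\pv{zE}+w,\qquad A_{\mathsf M}=2\theta\pv E.
\]
Consequently,
\begin{equation}\label{eq:adv}
|A_{\mathsf T}-\sigma-w|\le\frac29\big(|\sigma|+|w|\big),\qquad\Big|\frac{A_{\mathsf M}}{2\theta}-\sigma\Big|\le\frac19\big(|\sigma|+p|w|\big).
\end{equation}

{\it Step 2: One of the two states has large regret.} At a state with two actions, the ex ante regret is the absolute payoff difference times the probability of the inferior action. We claim that
\begin{equation}\label{eq:dich}
R(\pi)\ge\min\Big\{\frac{\theta|\sigma|}3,\ \frac{\zeta p^*}6\Big\}.
\end{equation}

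Suppose first that $p|w|\ge2|\sigma|$. Then $|\sigma|\le|w|/2\le\zeta/4<c\,\delta(1)s/4$. By \eqref{eq:sigma}, $|p-p^*|<1/4$, and so $p\le1/2$. Both actions at $\mathsf T$ thus have probability at least $p$. By \eqref{eq:adv},
\[
|A_{\mathsf T}|\ge\tfrac79|w|-\tfrac{11}9|\sigma|\ge\tfrac16|w|.
\]
Hence $R(\pi)\ge p|w|/6\ge|\sigma|/3$, and \eqref{eq:dich} holds.

Suppose next that $p|w|<2|\sigma|$. By \eqref{eq:adv}, $A_{\mathsf M}$ has the sign of $\sigma$ and $|A_{\mathsf M}|\ge4\theta|\sigma|/3$. If the inferior action at $\mathsf M$ has probability at least $1/4$, then $R(\pi)\ge\theta|\sigma|/3$. Otherwise, $w$ has the sign of $\sigma$ and $|w|\ge\zeta/4$. By \eqref{eq:adv} again, $A_{\mathsf T}$ has the sign of $\sigma$ and $|A_{\mathsf T}|\ge\frac79|w|\ge\zeta/6$. If $\sigma>0$, stopping is inferior and has probability $p>p^*$. If $\sigma<0$, waiting is inferior and has probability $1-p>1-p^*\ge p^*$. In both cases $R(\pi)\ge\zeta p^*/6$. This proves \eqref{eq:dich}.

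{\it Step 3: Both terms in \eqref{eq:dich} are of order at least $1/T_N$.} Recall that $\ell=q^*$. For $x\in(0,2q^*]$, differentiate \eqref{eq:F} and keep only the term coming from the first factor. This gives
\[
F_t'(x)\ge\frac\ell{(x+\ell)^2}\big(1-(1-x-\ell)^t\big)\ge\frac{1-\exp(-\ell t)}{9\ell}\ge\frac1{18}\min\{t,1/\ell\}.
\]
Thus $\psi'(x)\ge m(1/q^*)/18\ge m(1/p^*)/18$. Both $|q-q^*|$ and $q^*$ are at least $s/(2N)$. The interval between $q$ and $q^*$ therefore meets $[0,2q^*]$ in a set of length at least $s/(2N)$. By \eqref{eq:sigma},
\begin{equation}\label{eq:gap}
|\sigma|\ge\frac{cs}{36}\cdot\frac{m(1/p^*)}N.
\end{equation}
Since $N/T_N=m(T_N)\ge\delta(1)$, the definition of $p^*$ gives
\[
\frac1{2T_N}\le p^*\le\frac{C_0}{T_N},\qquad C_0:=1+\frac1{2\delta(1)}.
\]
Hence $m(1/p^*)\ge m(T_N/C_0)\ge m(T_N)/C_0=N/(C_0T_N)$. Inserting these bounds and \eqref{eq:gap} into \eqref{eq:dich}, we conclude that
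\[
R(\pi)\ge\min\Big\{\frac{\theta cs}{108\,C_0},\ \frac\zeta{12}\Big\}\frac1{T_N}\qquad\forall\pi\in\Pi_N.
\]
The constant depends only on $\delta$, and rescaling the rewards halves it. For the finitely many $N<N_0$, use the example built for $NN_0$. Since $\Pi_N\subseteq\Pi_{NN_0}$, it gives a positive lower bound, and we decrease $c_\delta$ accordingly.\qed

\end{document}
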